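# Large-dimensional Factor Analysis under Serial Dependence: When Infinite Variance Beats the Root-$n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ independent elliptical observations on $p$ series, the loading space of a strong factor model can be estimated with squared error $n^{-1}+p^{-2}$ without any moment. We study serially dependent data. Factors and errors are geometrically decaying linear filters of innovations with a common i.i.d. scale, and the filtered errors are spread over the cross-section. A second logarithmic moment of the scale then suffices for the same rate. That rate can, however, be far from optimal. Suppose that the scale has tail index $\alpha<2$ and that finite filters can separate the impulse response of the factors from that of the errors. Then the squared error $n^{-2/\alpha}$ is attained without knowledge of $\alpha$ or of the filters, by a spectral method if $n=O(p)$ and by a search if $\log n=o(p)$. For Gaussian scale mixtures with one invertible error filter and a square-integrable reciprocal scale, this rate is optimal, and a two-step estimator attains the exact first-order lower bound if $n=o(p)$. In that model, for $n=O(p)$, the rate $n^{-1}$ can be beaten if and only if the variance is infinite and the dynamics are separated.

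## 1 Introduction

Factor models summarize a large panel of time series by a few latent variables. The theory of their principal component estimator, as in Bai and Ng (2002) and Bai (2003), allows serial dependence but needs at least four moments. He, Kong, Yu and Zhang (2022), HKYZ below, removed the moments. For jointly elliptical factors and errors, they showed that the leading eigenvectors of the spatial Kendall's tau matrix have the classical squared error $n^{-1}+p^{-2}$.

Their theory requires independence over time, although their simulations include autoregressive errors. Barigozzi and D'Innocenzo (2026, Remark 4) still list this as a limitation of the method, and the moment-free theory of Cen, Yan and Cho (2026) also starts from independent elliptical observations. Truncation handles dependent data but needs more than two moments (Barigozzi, Cho and Maeng, 2026). Quantile methods impose conditions of a different kind (Chen, Dolado and Gonzalo, 2021; Liu, 2026). The common aim of this literature is to recover the light-tailed rate.

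Under serial dependence that aim can be too modest. As an illustration, take
$$y_t=Lf_t+\epsilon_t,\qquad f_t=\zeta_t\eta_t,\qquad \epsilon_t=\phi\epsilon_{t-1}+\zeta_tg_t,$$
where $\eta_t,g_t$ are standard normal and $\zeta_t$ is a heavy-tailed scale. Then
$$y_{u+1}-\phi y_u=-\phi\,\zeta_uL\eta_u+\zeta_{u+1}(L\eta_{u+1}+g_{u+1}).\tag{1.1}$$
If $\phi\ne0$ and $u$ is the date of the largest shock, this vector lies in the loading space up to a relative error of order $1/\zeta_u$. With Cauchy innovations $\zeta_u$ is of order $n$. Two observations then locate a loading direction more accurately than a root-$n$ estimator does with the whole sample. The difficulty is that the filter is unknown and must be matched with the same extreme precision.

In this article we avoid estimating the filter. The linear span of a long block of observations contains every combination such as (1.1), including the generalized least squares (GLS) estimator based on the true factors and the true temporal covariance. We show that the directions shared by the spans of a few long blocks are as accurate, up to a constant, as the average of these infeasible estimators.

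The ingredients have precedents. Averaging projectors is the generalized canonical correlation analysis of Carroll (1968). Cen, Yan and Cho (2026) applied it to time blocks in elliptical factor models, so the estimator (2.3) below is theirs. Their bound deteriorates as the blocks grow, and they recommend the shortest possible blocks. Our fast rates come from the opposite choice. Fast rates for autoregressive coefficients under infinite variance go back to Hannan and Kanter (1977) and Davis, Knight and Liu (1992). Bai (2004) obtained fast rates for loadings when integrated factors dominate stationary errors, whereas here both are stationary and share the same heavy-tailed scale. Lam, Yao and Bathia (2011) exploit factor dynamics when the errors are white noise. Breitung and Tenhofen (2011) develop feasible GLS under moment conditions.

The paper makes three contributions. First, it proves an oracle inequality for arbitrary factor paths that needs no bound on the condition number of the temporal covariance. Second, it extends the HKYZ loading rate to dependent data and obtains the rate $n^{-2/\alpha}$ under infinite variance and separated dynamics. To our knowledge this phenomenon is new for large factor models. We also show that Kendall's tau misses it by a polynomial factor for $t$ innovations when $n=o(p)$. Third, for Gaussian scale mixtures with a common error filter, it characterizes when $n^{-1}$ can be beaten and, under separation and $n=o(p)$, finds the optimal error with its exact constant.

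We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $e_t$ for a coordinate vector. The number of factors $m$ is fixed and known. Constants $c,C$ may change between lines and do not depend on $n$ or $p$. Limits are taken as $\min(n,p)\to\infty$.

Section 2 gives the model and the estimators, and Section 3 the results. Section 4 applies them to the simulation design of HKYZ. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Factor model with filtered heavy-tailed innovations

We observe
$$y_t=Lf_t+\epsilon_t,\quad t=1,\dots,n,\qquad\text{or}\qquad Y=LF+E,\tag{2.1}$$
where $L$ is $p\times m$ of rank $m$ and $F$ is $m\times n$. Write $L=\sqrt p\,U\Lambda$ with $U^\top U=I_m$, and put $Q=I-UU^\top$. The loss of an estimated space with orthonormal basis $V\in\mathbb R^{p\times m}$ is
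$$\mathcal D(V)^2=\|QV\|_F^2=\tfrac12\|VV^\top-UU^\top\|_F^2 .$$

Our main model is
$$f_t=\sum_{j\ge0}A_j\,\zeta_{t-j}\eta_{t-j},\qquad \epsilon_t=\sum_{j\ge0}\Psi_j\,\zeta_{t-j}g_{t-j},\qquad A_0=I_m,\tag{2.2}$$
with $\zeta_t>0$, $\eta_t\in\mathbb R^m$ and $g_t\in\mathbb R^p$. For normal $(\eta_t,g_t)$ the innovations are jointly elliptical. They are multivariate $t_\nu$ if $\zeta_t^{-2}\sim\chi^2_\nu/\nu$. For a finitely supported real sequence $w=(w_j)_{j\ge0}$, write $A[w]=\sum_jw_jA_j$ and $\Psi[w]=\sum_jw_j\Psi_j$.

### 2.2 Estimation from the spans of time blocks

For a set $S$ of dates, let $P_S$ be the orthogonal projector onto $\mathrm{span}\{y_t:t\in S\}$. It is unchanged by any invertible linear recombination of these observations.

**Span estimator.** Partition the dates into blocks $S_1,\dots,S_K$. Let $\hat V$ consist of the $m$ leading eigenvectors of
$$\bar P=\frac1K\sum_{k=1}^KP_{S_k}.\tag{2.3}$$
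By *$K$ long blocks* we mean a fixed number $K$ of consecutive intervals whose lengths differ by at most one.

**Two-step estimator.** For $n=o(p)$, put $\ell=\lceil n/\log\min(n,p/n)\rceil$. Compute the span estimator $V_0$ from the first $\ell$ observations, with three long blocks. Then regress its columns on $y_{2\ell+1},\dots,y_n$. Let $\hat V_{\rm two}$ be an orthonormal basis of the fitted values $P_{\{2\ell+1,\dots,n\}}V_0$.

**Search estimator.** Consider all sets $S$ of $s$ dates in the first third of the sample and $S'$ of $s$ dates in the last third. Choose the pair that maximizes the $m$-th largest eigenvalue of $(P_S+P_{S'})/2$. Let $\hat V_{\rm search}$ consist of the $m$ leading eigenvectors of that matrix.

## 3 Theoretical results

Fix constants $\kappa\ge2$ and $\rho\in(0,1)$. The first assumption concerns (2.1) alone.

**Assumption A.** $L$ and $F$ are nonrandom. The entries of $E$ are linear combinations of countably many independent variables with mean zero, variance one and sub-Gaussian norm at most $\kappa$. The matrix $B=p^{-1}\mathbb E(E^\top E)$ is positive definite, and $\|\mathrm{Cov}(Ea)\|\le\kappa\,a^\top Ba$ for all $a\in\mathbb R^n$.

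This assumption is meant to hold conditionally on the factors and scales. Heavy tails and serial dependence enter through $F$ and $B$. The last condition says that no combination of the errors over time concentrates on a few cross-sectional directions.

Let $F_S$, $E_S$, $B_S$ and $B_{SS'}$ denote submatrices indexed by dates. Define
$$J_S=\Lambda F_SB_S^{-1}F_S^\top\Lambda^\top,\qquad N_S=(I+J_S)^{-1},\qquad J=J_{\{1,\dots,n\}}.$$
When $J_S$ is invertible, the infeasible GLS estimator $\tilde L$ based on $S$ satisfies $p^{-1}\mathbb E\|(\tilde L-L)\Lambda^{-1}\|_F^2=\operatorname{tr}J_S^{-1}$.

Given a partition, let $R$ have blocks $B_{S_k}^{-1/2}B_{S_kS_l}B_{S_l}^{-1/2}$. Put $\lambda=\|R\|\in[1,K]$ and $\bar N=K^{-1}\sum_kN_{S_k}$. The number $\lambda$ measures dependence between blocks only.

**Theorem 3.1.** *Under Assumption A, for each $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\gamma,\kappa,m$, with the following property. Suppose that the blocks have size at most $b$, that $\|\bar N\|+\lambda/K\le1-\gamma$, and that $\lambda(b+\log K)\le cp$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cp}$,*
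$$\mathcal D(\hat V)^2\le\frac C\delta\,\frac\lambda K\Big(1+\frac{nb}{p^2}\Big)\operatorname{tr}\bar N .$$

We now turn to (2.2). There $B$ denotes the conditional version given $(\zeta_t,\eta_t)_{t\in\mathbb Z}$, so $J$ is random.

**Assumption B.**

1. The eigenvalues of $L^\top L/p$ lie in $[1/\kappa,\kappa]$.
2. The sequences $(\zeta_t),(\eta_t),(g_t)$ are independent of each other, and each is i.i.d. The laws of $\zeta$ and $\eta$ are fixed, and $\mathbb E(\log\zeta)^2<\infty$. The vector $\eta$ has mean zero, identity covariance and finite fourth moment. The entries of $g_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.
3. The $A_j$ are fixed, and $\|A_j\|,\|\Psi_j\|\le\kappa\rho^j$. Also $\|\sum_j\Psi_jz^j\|_F^2\ge p/\kappa$ for $z=0$ and for $|z|=1$.
4. $\|\Psi[w]\|^2\le\kappa p^{-1}\|\Psi[w]\|_F^2$ for every finitely supported $w$.

**Assumption C (separation).** There are finitely many fixed, finitely supported sequences $w^{(i)}$ such that $\Psi[w^{(i)}]=0$ for all $i$ and $\sum_iA[w^{(i)}]A[w^{(i)}]^\top$ is positive definite.

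**Assumption D (tail).** One of the following three cases holds, with tails taken as $x\to\infty$, and defines $a_n$:
$$a_n=\begin{cases}n,&\mathbb E\zeta^2<\infty,\\ n\log n,&\mathbb P(\zeta>x)\asymp x^{-2},\\ n^{2/\alpha},&\mathbb P(\zeta>x)\asymp x^{-\alpha},\ 0<\alpha<2.\end{cases}$$

Assumption B requires no positive moment of the data. Part 4 holds, for a suitable $\kappa$, whenever $\Psi_j=\sum_{k=1}^q\psi_{jk}M_k$ with $q$ fixed, $\|M_k\|\le C$, and Gram matrix $(p^{-1}\operatorname{tr}M_kM_l^\top)\succeq cI$. This covers finitely many large sectors, each with its own dynamics, and allows correlation across sectors.

In that case, for fixed $\psi_{jk}$, Assumption C fails exactly when some $x\ne0$ and vectors $\beta_k$ satisfy $x^\top A_j=\sum_k\psi_{jk}\beta_k^\top$ for all $j$. It therefore asks only that no combination of the factors responds to a shock as the errors do.

**Theorem 3.2.** *Let Assumption B hold.*

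*(i) The span estimator with singleton blocks, applied to the first $\min(n,p^2)$ observations, has $\mathcal D^2=O_p(n^{-1}+p^{-2})$.*

*(ii) There is $c_0=c_0(\kappa,m)>0$ such that the following holds for $K\ge3$ long blocks and $n\le c_0Kp$. We have $\mathcal D(\hat V)^2=O_p(n^{-1})$. If Assumption C holds and $\mathbb E\zeta^2=\infty$, then $\mathcal D(\hat V)^2=o_p(n^{-1})$. Under Assumptions C and D,*
$$\mathcal D(\hat V)^2=O_p(a_n^{-1}).$$

*(iii) Let Assumptions C and D hold with $\alpha<2$. If $s\to\infty$, $s\le n/3$ and $s\log n=o(p)$, then $\mathcal D(\hat V_{\rm search})^2=O_p(n^{-2/\alpha})$.*

*For each of these estimators $V$ and each fixed $t$, the common component satisfies $p^{-1}\|VV^\top y_t-Lf_t\|^2=O_p(\mathcal D(V)^2+p^{-1})$.*

Whenever $n=O(p)$, part (ii) applies to every sufficiently large fixed $K$. To discuss optimality we use the following submodel.

**Assumption E (common error filter).** The $g_t$ are standard normal and $\mathbb E\zeta^{-2}<\infty$. Moreover $\Psi_j=\psi_j\Sigma_\epsilon^{1/2}$, where $\operatorname{tr}\Sigma_\epsilon=p$ and $\|\Sigma_\epsilon\|\le\kappa$. The $\psi_j$ are fixed, $\psi_0=1$, and $\sum_j\psi_jz^j\ne0$ for $|z|\le1$.

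The moment condition here restricts $\zeta$ only near zero. Under Assumption E, Assumption C is equivalent to
$$\text{there is no }x\ne0\text{ with }x^\top A_j=\psi_jx^\top\text{ for all }j.\tag{3.1}$$
Indeed, such an $x$ annihilates $A[w]$ whenever $\Psi[w]=0$. If there is no such $x$, finitely many of the sequences $e_j-\psi_je_0$ satisfy Assumption C.

**Theorem 3.3.** *Let Assumptions B2–B4 and E hold. Let the columns of $L$ be independent $N(0,\Sigma_\epsilon)$ vectors, independent of the innovations.*

*(i) Every estimator $V$, even one that is given the factors, the scales, the filters and $\Sigma_\epsilon$, satisfies*
$$\mathcal D(V)^2\ge(1-o_p(1))\operatorname{tr}J^{-1}.$$

*(ii) Let $n=O(p)$. An estimator with $\mathcal D^2=o_p(n^{-1})$ exists if and only if $\mathbb E\zeta^2=\infty$ and (3.1) holds.*

*(iii) Under (3.1) and Assumption D, both $a_n\operatorname{tr}J^{-1}$ and its reciprocal are $O_p(1)$. If also $n=o(p)$, then*
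$$\mathcal D(\hat V_{\rm two})^2=(1+o_p(1))\operatorname{tr}J^{-1}.$$

The random loadings satisfy B1 with probability tending to one, so these bounds also give minimax lower rates over B1. Part (iii) says that ignorance of the factors, scales, filters and tail index costs nothing to first order.

Finally, put $\zeta_*=\min_{-n<t\le n}\zeta_t$.

**Theorem 3.4.** *Let Assumption B hold and $n=o(p)$. There is $c>0$ such that the spatial Kendall's tau estimator $V_\tau$ of HKYZ satisfies $\mathcal D(V_\tau)^2\ge c\,\zeta_*^2/n$ with probability tending to one.*

## 4 Example: autoregressive errors with $t$ innovations

Scenario B of HKYZ has serially independent factors, AR(1) errors with coefficient $1/2$, and jointly $t_\nu$ innovations. Hold its cross-sectional bandwidth fixed. After a normalization, Assumptions B–E hold with $\alpha=\nu$, $\psi_j=2^{-j}$ and $A_j=0$ for $j\ge1$. Also $\zeta_*^{-2}=O_p(\log n)$. For $n=o(p)$ the theorems give the following orders for the squared error.

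| Innovations | Optimal order, attained with three long blocks | Lower bound for Kendall's tau |
|---|---|---|
| $t_\nu$, $\nu>2$ | $n^{-1}$ | $n^{-1}$ |
| $t_2$ | $(n\log n)^{-1}$ | $(n\log n)^{-1}$ |
| $t_\nu$, $\nu<2$ | $n^{-2/\nu}$ | $(n\log n)^{-1}$ |

In the Cauchy case the optimal order is thus $n^{-2}$. In their Scenario A the autoregressive coefficient is zero. Then (3.1) fails, and the optimal order is $n^{-1}$ for every $\nu$.

## 5 Discussion

With independent elliptical data, a large shock magnifies signal and noise equally. With separated dynamics, the following dates allow its noise to be cancelled while its signal remains. Long block spans carry out this cancellation without identifying the filter.

The results have limits. Heavy tails enter through a common scale, as in HKYZ. Assumptions B4 and C need not hold when every series has its own autoregressive coefficient. The lower bounds for general estimators use Assumption E, and the exact constant requires $n=o(p)$. The search estimator is not a polynomial-time procedure, and a fast substitute for $n\gg p$ remains to be found. We have not studied finite-sample performance.

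## Appendix: Proofs of Main Theorems

We begin with five lemmas. For a set of dates $S$, define
$$Z_S=p^{-1/2}E_SB_S^{-1/2},\qquad H_S=\Lambda F_SB_S^{-1/2},\qquad \varepsilon_S=\|Z_S^\top Z_S-I\|+\|U^\top Z_S\|.$$
Then $P_S$ projects onto the column space of $UH_S+Z_S$, and $H_SH_S^\top=J_S$. If $\varepsilon_S\le1/4$, every $a$ supported on $S$ satisfies
$$\Big|\,p^{-1}\|QEa\|^2-a^\top Ba\,\Big|\le2\varepsilon_S\,a^\top Ba.\tag{A.1}$$

**Lemma A.1.** *Under Assumption A, let $W$ be a nonrandom $n\times d$ matrix with $W^\top BW\preceq I$, and let $Z=p^{-1/2}EW$. For $x\ge1$, with probability at least $1-4e^{-x}$,*
$$\|Z^\top Z-W^\top BW\|+\|U^\top Z\|\le C\Big(\sqrt{\frac{d+x}p}+\frac{d+x}p\Big).$$
*In particular $\mathbb E\|Z\|^2\le C(1+d/p)$, and $\mathbb E\varepsilon_S^2\le C|S|/p$ for $|S|\le p$.*

*Proof.* For a unit vector $a$, write $Za=Tg$, where $g$ lists the underlying independent variables. Then $\|T\|_F\le1$ and $\|T\|^2\le\kappa/p$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
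$$\mathbb P(|g^\top Mg-\operatorname{tr}M|>u)\le2\exp\{-c\min(u^2/\|M\|_F^2,\ u/\|M\|)\}.$$
It extends to countable $g$ by taking limits. For $M=T^\top T$ the right side is at most $2e^{-cp\min(u^2,u)}$. For a unit vector $v$, the variable $v^\top U^\top Za$ has sub-Gaussian norm at most $Cp^{-1/2}$. A union bound over $1/4$-nets of the unit spheres of $\mathbb R^d$ and $\mathbb R^m$ proves the tail bound. Integration gives the moment bounds. ∎

**Lemma A.2.** *Suppose $\varepsilon_S\le1/4$, and drop the subscript $S$. Put $X=UH+Z$ and $\Gamma^0=H^\top N$. Then $\|\Gamma^0\|_F^2=\operatorname{tr}(N-N^2)$, and:*

*(a) $QPU=QZ\Gamma$ for a matrix $\Gamma$ with $\|\Gamma-\Gamma^0\|_F\le4\varepsilon(\operatorname{tr}N)^{1/2}$.*

*(b) $QPQ=QZ(X^\top X)^{-1}Z^\top Q$, and $\|(X^\top X)^{-1}\|\le1+4\varepsilon$.*

*(c) $U^\top(I-P)U\preceq(1+\varepsilon)N$.*

*Proof.* Let $T=I+H^\top H$, $\Delta=U^\top Z$ and $\Xi=Z^\top Z-I$. We have $T\Gamma^0=H^\top$, $H\Gamma^0=I-N$ and $\Gamma^{0\top}\Gamma^0=N-N^2$. Moreover
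$$X^\top X=T+H^\top\Delta+\Delta^\top H+\Xi\succeq(1-2\varepsilon)T,$$
because $\|HT^{-1/2}\|\le1$ and $T\succeq I$. Since $P=X(X^\top X)^{-1}X^\top$ and $QX=QZ$, this proves (b). It also gives $\|(X^\top X)^{-1}H^\top\|\le2$.

For (a), take $\Gamma=(X^\top X)^{-1}(H+\Delta)^\top$. Then
$$\Gamma-\Gamma^0=(X^\top X)^{-1}\big(\Delta^\top N-H^\top\Delta\Gamma^0-\Xi\Gamma^0\big).$$
Both $\|N\|_F^2$ and $\|\Gamma^0\|_F^2$ are at most $\operatorname{tr}N$, which gives the bound.

For (c), note that $U-X\Gamma^0=UN-Z\Gamma^0$. Hence, for $x\in\mathbb R^m$,
$$\|(I-P)Ux\|^2\le\|UNx-Z\Gamma^0x\|^2\le(1+\varepsilon)(\|Nx\|^2+\|\Gamma^0x\|^2)=(1+\varepsilon)x^\top Nx.\qquad∎$$

The errors in (a) and (c) are relative to $N$. The lemma therefore stays sharp however large $J_S$ is.

Under Assumption B, set $\Psi_j=0$ for $j<0$. Then
$$a^\top Ba=p^{-1}\sum_u\zeta_u^2\Big\|\sum_ta_t\Psi_{t-u}\Big\|_F^2.\tag{A.2}$$
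This is positive for $a\ne0$, since $\Psi_0\ne0$. By B4, Assumption A holds conditionally on $(\zeta_t,\eta_t)_t$. Put $\sigma_t=\sum_{j\ge0}\rho^j\zeta_{t-j}$.

**Lemma A.3.** *Under Assumption B:*

*(a) $c\zeta_t^2\le B_{tt}\le C\sigma_t^2$, and $|B_{st}|\le C\rho^{t-s}\sigma_sB_{ss}^{1/2}$ for $s<t$.*

*(b) $B\succeq c\zeta_*^2I$ for large $n$.*

*(c) $\mathbb E\log^+\sigma_0<\infty$. Each of $1/\zeta_*$, $\max_{1\le t\le n}\sigma_t$ and $\max_{1\le t\le n}\|f_t\|$ is at most $\exp\{O_p(\sqrt n)\}$.*

*(d) With probability tending to one, $\|B_S^{-1/2}B_{SS'}B_{S'}^{-1/2}\|\le e^{-cn^{2/3}}$ for all $S,S'$ at distance at least $n^{2/3}$.*

*Proof.* Part (a) follows from (A.2), B3 and the Cauchy–Schwarz inequality.

By Parseval's identity and B3, $\sum_u\|\sum_ta_t\Psi_{t-u}\|_F^2\ge p\|a\|^2/\kappa$. The terms with $u\le-n$ contribute at most $Cp\rho^{2n}\|a\|^2$. This proves (b).

Since $\sigma_0\le C\sup_j\rho^{j/2}\zeta_{-j}$, we have $\log^+\sigma_0\le C+\sum_j(\log\zeta_{-j}-cj)_+$. The right side has finite mean because $\mathbb E(\log\zeta)^2<\infty$. The same condition gives $\max_{|t|\le n}|\log\zeta_t|=O_p(\sqrt n)$. Also $\max_{1\le t\le n}\|\eta_t\|=O_p(\sqrt n)$. The contribution of dates $u\le0$ to $\sigma_t$ and $\|f_t\|$ is bounded by one almost surely finite variable. This proves (c).

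By (a), the absolute row and column sums of $B_{SS'}$ are at most $C\rho^{n^{2/3}}\max_t\sigma_t^2$. Now (d) follows from (b) and (c). ∎

**Lemma A.4.** *Let Assumption B hold, and let $S$ be a nonrandom interval of length $k\to\infty$.*

*(a) $\|J_S^{-1}\|=O_p(k^{-1})$.*

*(b) Under Assumption C and $\mathbb E\zeta^2=\infty$, $\|J_S^{-1}\|=o_p(k^{-1})$.*

*(c) Under Assumptions C and D, $\|J_S^{-1}\|=O_p(a_k^{-1})$.*

*(d) In case (c) with $\alpha<2$, for each $\delta>0$ there are $s_0,c>0$ with the following property. For large $k$, with probability at least $1-\delta$, some $S_0\subset S$ with $|S_0|\le s_0$ has $J_{S_0}\succeq ca_kI$.*

*Proof.* If the columns of $W$ are supported on $S$ and $W^\top BW\preceq\beta I$, then $W_SW_S^\top\preceq\beta B_S^{-1}$, where $W_S$ consists of the rows in $S$. Hence
$$F_SB_S^{-1}F_S^\top\succeq\beta^{-1}(FW)(FW)^\top.\tag{A.3}$$
In particular $J_S$ increases with $S$. By B1, the matrix $\Lambda$ affects only constants.

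Let $r=\sqrt\rho$. For a constant $M$, define the event
$$G_u=\Big\{\sum_{v\ne u}r^{|u-v|}\zeta_v(1+\|\eta_v\|)\le M\Big\}.$$
It is independent of $(\zeta_u,\eta_u)$. The series converges almost surely, so $\mathbb P(G_u^c)\to0$ as $M\to\infty$.

For (a), let $W$ have a column $e_u$ for each $u\in S$ such that $G_u$ holds and $\zeta_u\le M$. For these $u$ and all $v$, we have $\zeta_v\rho^{|u-v|}\le Mr^{|u-v|}$. By (A.2) and Young's convolution inequality,
$$x^\top W^\top BWx\le CM^2\sum_v\Big(\sum_u|x_u|r^{|u-v|}\Big)^2\le CM^2\|x\|^2.\tag{A.4}$$
By the ergodic theorem, $k^{-1}(FW)(FW)^\top$ converges in probability to $\mathbb E[f_0f_0^\top;\,G_0,\ \zeta_0\le M]$. The law of $f_0$ is not carried by a hyperplane, because it has the independent summand $\zeta_0\eta_0$. The limit is therefore positive definite for large $M$, and (A.3) gives (a).

For the remaining parts, let all $w^{(i)}$ be supported on $\{0,\dots,d\}$, and take levels $x_1<x_2$. Call $u$ *selected* if $u,u+d\in S$, $G_u$ holds and $x_1<\zeta_u\le x_2$. Let $W$ have a column $\sum_jw_j^{(i)}e_{u+j}$ for every selected $u$ and every $i$.

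In the corresponding combination of errors, the innovation at date $u$ has coefficient $\Psi[w^{(i)}]=0$. The innovation at $v\ne u$ has a coefficient of norm at most $C\rho^{|u-v|}$. Thus, as in (A.4), $W^\top BW\preceq CM^2I$, however large $\zeta_u$ is.

The corresponding column of $FW$ is $\zeta_uA[w^{(i)}]\eta_u$ plus a vector of norm at most $CM$. Therefore
$$(FW)(FW)^\top\succeq\sum_{u\text{ selected}}\big(\tfrac12\zeta_u^2\Omega_u-CM^2I\big),\qquad \Omega_u=\sum_iA[w^{(i)}]\eta_u\eta_u^\top A[w^{(i)}]^\top,$$
and $\mathbb E\Omega_u$ is positive definite. Put $\mu=\mathbb E[\zeta^2;\,x_1<\zeta\le x_2]$. We use three estimates.

- If the requirement $G_u$ is dropped, $\sum\zeta_u^2\Omega_u$ is an i.i.d. sum with mean $(k-d)\mu\,\mathbb E\Omega_0$ and entrywise variance at most $Ck\mu x_2^2$.
- The terms for which $G_u$ fails have total expected trace at most $Ck\mu\,\mathbb P(G_0^c)$, by independence.
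- The expected number of selected dates is at most $k\mu/x_1^2$.

Chebyshev's and Markov's inequalities, together with (A.3), now give
$$\mathbb P\big(J_S\succeq cM^{-2}k\mu I\big)\ge1-C\Big(\frac{x_2^2}{k\mu}+\mathbb P(G_0^c)+\frac{M^2}{x_1^2}\Big).\tag{A.5}$$
Choose $M$ large and fixed. It remains to choose the levels.

For (b), take $x_2=k^{1/4}$ and $x_1^4=\mathbb E[\zeta^2;\zeta\le x_2]$. Then $x_1\to\infty$ and $\mu\ge x_1^4-x_1^2\to\infty$.

For (c), the finite-variance case is (a). If the tail index is $2$, take $x_1=k^{1/4}$ and $x_2=k^{1/2}$, so that $\mu\asymp\log k$.

If $\alpha<2$, take $x_2=\theta k^{1/\alpha}$ and $x_1=\theta_0x_2$. Here $\theta_0$ is fixed so small that $\mathbb P(x_1<\zeta\le x_2)\asymp x_2^{-\alpha}$. Then $k\mu\asymp\theta^{2-\alpha}a_k$ and $x_2^2/(k\mu)\le C\theta^\alpha$, which is small for small $\theta$. The expected number of selected dates is at most $C\theta^{-\alpha}$. Since (A.3) also applies to the support of $W$, (d) follows. ∎

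**Lemma A.5.** *Under Assumptions B, D and E, $\operatorname{tr}J=O_p(a_n)$. If $n^{2/3}\le\ell=o(n)$ and $S=\{2\ell+1,\dots,n\}$, then $\|J-J_S\|=o_p(a_n)$.*

*Proof.* We may take $\Lambda=I$. Let $\pi_j$ be the coefficients of $1/\sum_j\psi_jz^j$. Increase $\rho<1$ so that $|\pi_j|$, and its convolutions with $|\psi_j|$ and $\|A_j\|$, are $O(\rho^j)$.

Let $T=(\psi_{t-s})_{t,s\le n}$ be the lower triangular filter matrix and $D=\mathrm{diag}(\zeta_1,\dots,\zeta_n)$. By (A.2), $B\succeq TD^2T^\top$. Hence
$$J\preceq\sum_{t=1}^nh_th_t^\top,\qquad h_t=\zeta_t^{-1}\sum_{j=0}^{t-1}\pi_jf_{t-j},$$
and
$$\|h_t\|^2\le C\|\eta_t\|^2+C\zeta_t^{-2}\sum_{u<t}\rho^{t-u}\zeta_u^2\|\eta_u\|^2.$$
Sum this over $t\le k$. The dates $u\le0$ contribute $O_p(1)$. If $\mathbb E\zeta^2<\infty$, the rest has mean $O(k)$.

Otherwise, $\max_{1\le u\le k}\zeta_u\le Mk^{1/\alpha}$ outside an event of probability at most $CM^{-\alpha}$. After truncating the $\zeta_u$ at this level, the rest has mean at most $C_Ma_k$, by independence and $\mathbb E\zeta^{-2}<\infty$. In all cases
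$$\sum_{t\le k}\|h_t\|^2=O_p(a_k).\tag{A.6}$$
This proves the first claim.

For $3\ell<t\le n$, let $W$ have the column $w_t=\zeta_t^{-1}\sum_{j<\ell}\pi_je_{t-j}$, which is supported on $S$. The sum $\sum_{j<\ell}\pi_j\psi_{i-j}$ equals $1\{i=0\}$ for $i<\ell$ and is $O(\rho^i)$ otherwise. By Lemma A.3(c), both $\|W^\top BW-I\|$ and $\max_t\|Fw_t-h_t\|$ are $O_p(e^{-c\ell})$. Thus (A.3) gives
$$J_S\succeq(1-o_p(1))\sum_{t>3\ell}h_th_t^\top-o_p(1)I.$$
Since $J_S\preceq J$, (A.6) yields $\|J-J_S\|=O_p(a_{3\ell})+o_p(a_n)=o_p(a_n)$. ∎

### Proof of Theorem 3.1

Index block quantities by $k$. Put $Z=(Z_1,\dots,Z_K)$ and $\varepsilon=\max_k\varepsilon_k$, and stack the $\Gamma_k^0$ into $\Gamma^0$. If $\varepsilon\le1/4$, Lemma A.2 gives
$$U^\top\bar PU\succeq I-(1+\varepsilon)\bar N,\qquad \|Q\bar PQ\|\le(1+4\varepsilon)\|Z\|^2/K.$$
So the $m$-th eigenvalue of $\bar P$ exceeds $\|Q\bar PQ\|$ by at least
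$$\hat\gamma=1-(1+\varepsilon)\|\bar N\|-(1+4\varepsilon)\|Z\|^2/K.$$
Write $\bar P\hat V=\hat V\Theta$ with $\Theta$ diagonal. Then $Q\hat V\Theta-(Q\bar PQ)Q\hat V=Q\bar PUU^\top\hat V$. If $\hat\gamma>0$, it follows that $\mathcal D(\hat V)\le\|Q\bar PU\|_F/\hat\gamma$. By Lemma A.2(a),
$$\mathcal D(\hat V)\le\frac1{\hat\gamma K}\Big\{\|Z\Gamma^0\|_F+4\|Z\|\Big(\sum_k\varepsilon_k^2\operatorname{tr}N_k\Big)^{1/2}\Big\}.\tag{A.7}$$

Let $\varepsilon_0=\gamma/100$. Apply Lemma A.1 to each block and to $Z/\sqrt\lambda$, with $x$ a small multiple of $p$. If $c$ is small enough, then with probability at least $1-Ce^{-cp}$,
$$\varepsilon\le\varepsilon_0,\qquad \|Z\|^2\le\lambda(1+\varepsilon_0+Cn/p).$$
Since $n\le Kb$ and $\lambda b\le cp$, we then have $\hat\gamma\ge\gamma/2$, after decreasing $c$ if necessary. Finally,
$$\mathbb E\|Z\Gamma^0\|_F^2=\operatorname{tr}(\Gamma^{0\top}R\Gamma^0)\le\lambda K\operatorname{tr}\bar N,\qquad \mathbb E\sum_k\varepsilon_k^2\operatorname{tr}N_k\le C\frac bpK\operatorname{tr}\bar N.$$
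Markov's inequality and (A.7) complete the proof. ∎

### Proof of Theorem 3.2

We apply Lemma A.1 and Theorem 3.1 conditionally on $(\zeta_t,\eta_t)_t$.

*(i)* We may assume $n\le p^2$, so that $K=n$ and $\varepsilon=o_p(1)$. By Lemma A.3(a),
$$|R_{st}|\le\min(1,C\rho^{t-s}\sigma_s/\zeta_t),\qquad s<t.$$
Here $\sigma_s$ and $\zeta_t$ are independent, and $\sum_{j\ge1}\min(1,\rho^jx)\le C(1+\log^+x)$. Lemma A.3(c) therefore gives $\sum_{s,t}|R_{st}|=O_p(n)$. Consequently $\|R\|_F^2=O_p(n)$ and $\lambda=O_p(\sqrt n)$. The rows of $\Gamma^0$ have norm at most one, so $\|Z\Gamma^0\|_F^2=O_p(n)$.

Let $\Pi_0$ be the spectral projector of $R$ for $[0,1]$, and let $\Pi_j$ be that for $(2^{j-1},2^j]$. For $j\ge1$ the rank of $\Pi_j$ is at most $4^{1-j}\|R\|_F^2$. Lemma A.1 bounds the conditional mean of $\|Z\Pi_j\|^2$ by $C2^j(1+\operatorname{rank}\Pi_j/p)$. Summing over the nonzero $\Pi_j$,
$$\|Z\|^2\le\sum_j\|Z\Pi_j\|^2=O_p(\sqrt n+n/p).$$

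Next,
$$I-\bar N=\frac1n\sum_t\frac{\Lambda f_tf_t^\top\Lambda^\top}{B_{tt}+\|\Lambda f_t\|^2}\succeq c\,\Lambda\Big(\frac1n\sum_t\frac{f_tf_t^\top}{\sigma_t^2+\|f_t\|^2}\Big)\Lambda^\top.$$
The average on the right has a positive definite ergodic limit. Hence $\hat\gamma\ge c$ with probability tending to one, and (A.7) gives
$$\mathcal D^2=O_p\Big(\frac1n+\frac{\sqrt n+n/p}{np}\Big)=O_p(n^{-1}+p^{-2}).$$

*(ii)* By Lemma A.3(d), the restrictions of $R$ to the odd blocks and to the even blocks both have norm $1+o_p(1)$. As $R$ is positive semidefinite, $\lambda\le2+o_p(1)$. By Lemma A.4(a), $\|\bar N\|=o_p(1)$. Theorem 3.1 therefore applies with $\gamma=1/4$ if $c_0$ is small. It gives $\mathcal D^2=O_p(\max_k\|J_{S_k}^{-1}\|)$, and Lemma A.4 gives the three rates.

*(iii)* By Lemma A.1 and a union bound, $\max_{|S|\le2s}\varepsilon_S=o_p(1)$. Let $1-\tau$ be the maximized eigenvalue. For every admissible pair $(S,S')$, Lemma A.2(c) gives $\tau\le\|N_S\|+\|N_{S'}\|$. Apply Lemma A.4(d) to the first and last thirds, and enlarge the resulting sets to size $s$. This shows that $\tau=O_p(n^{-2/\alpha})$.

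Now let $(S,S')$ be the chosen pair, and let $v$ be a unit vector in the estimated space. Then
$$\|v-P_Sv\|^2+\|v-P_{S'}v\|^2\le2\tau.$$
Write $P_Sv=Ya$ and $P_{S'}v=Ya'$, with $a,a'$ supported on $S,S'$. Since $QY=QE$, we have $\|QE(a-a')\|^2\le4\tau$. With probability tending to one, Lemma A.3(d) gives $(a-a')^\top B(a-a')\ge a^\top Ba/2$. Two applications of (A.1) yield $\|QEa\|^2\le C\tau$. Hence
$$\|Qv\|\le\|v-P_Sv\|+\|QEa\|\le C\sqrt\tau.$$

For the common component, write $VV^\top y_t-Lf_t=(VV^\top-UU^\top)y_t+UU^\top\epsilon_t$. Then use $\|y_t\|^2=O_p(p)$ and $\|U^\top\epsilon_t\|^2=O_p(1)$. ∎

### Proof of Theorem 3.3

We have $L^\top L/p\to I$ in probability. The preceding results thus apply conditionally on $L$.

*(i)* Write $L=\Sigma_\epsilon^{1/2}L'$ and $E=\Sigma_\epsilon^{1/2}E'$. Give the estimator $(\zeta_t,\eta_t)_t$ and $L'F+E'$, which together determine $Y$. Given $(\zeta_t,\eta_t)_t$, the rows of $E'$ are independent $N(0,B)$ vectors. The rows of $L'$ are therefore independent and normal a posteriori, with covariance $N'=(I+FB^{-1}F^\top)^{-1}$.

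Anderson's (1955) inequality states that shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence, given this information, $\|(I-VV^\top)L\|_F^2$ stochastically dominates
$$\|(I-VV^\top)\Sigma_\epsilon^{1/2}GN'^{1/2}\|_F^2,$$
where $G$ is an independent standard normal $p\times m$ matrix. This variable has mean at least $(p-m\kappa)\operatorname{tr}N'$ and variance at most $Cp(\operatorname{tr}N')^2$.

On the other hand, $\|(I-VV^\top)L\|_F^2\le\|L\|^2\mathcal D(V)^2$, and $\|L\|^2=(1+o_p(1))p$. Thus $\mathcal D(V)^2\ge(1-o_p(1))\operatorname{tr}N'$. By Lemma A.4(a) and $\Lambda^\top\Lambda\to I$, we have $\operatorname{tr}N'=(1+o_p(1))\operatorname{tr}J^{-1}$.

*(ii)* Sufficiency is Theorem 3.2(ii). For necessity, by (i) it is enough to show that the smallest eigenvalue of $J$ is $O_p(n)$. If $\mathbb E\zeta^2<\infty$, this follows from Lemma A.5.

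If (3.1) fails for a unit vector $x$, then $x^\top f_t=\sum_j\psi_j\zeta_{t-j}x^\top\eta_{t-j}$. Given the scales, $F^\top x$ has second moment matrix $B$. Hence $x^\top FB^{-1}F^\top x$ has conditional mean $n$, which proves the claim.

*(iii)* The order of $\operatorname{tr}J^{-1}$ follows from Lemmas A.4(c) and A.5.

Let $n=o(p)$, $S_0=\{1,\dots,\ell\}$ and $S=\{2\ell+1,\dots,n\}$. Then $n/\log n\le\ell=o(n)$, and $\varepsilon_{S_0},\varepsilon_S=o_p(1)$. Theorem 3.2(ii) gives $\mathcal D(V_0)^2=O_p(a_\ell^{-1})$. The columns of $V_0$ lie in the span of the first $\ell$ observations. So $QV_0=QZ_{S_0}G_0$ for a matrix $G_0$, and $\|G_0\|_F\le2\mathcal D(V_0)$ by (A.1). By Lemma A.2,
$$QP_SV_0=QZ_S\Gamma_SU^\top V_0+QZ_S(X_S^\top X_S)^{-1}\,Z_S^\top QZ_{S_0}\,G_0.\tag{A.8}$$

Lemma A.1, applied to $(Z_{S_0},Z_S)/\sqrt2$, and Lemma A.3(d) show that
$$\|Z_S^\top QZ_{S_0}\|^2=O_p(n/p+e^{-cn^{2/3}}).$$
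Also $a_n/a_\ell\le C\{\log\min(n,p/n)\}^C$. The second term of (A.8) therefore has squared Frobenius norm $o_p(a_n^{-1})$.

The singular values of $U^\top V_0$ tend to one, and $\|J_S^{-1}\|=O_p(a_n^{-1})$. By (A.1) and Lemma A.2(a), the first term has squared Frobenius norm $(1+o_p(1))\operatorname{tr}J_S^{-1}$. By Lemma A.2(c), $V_0^\top P_SV_0\to I$ in probability, so orthonormalization changes the loss by a factor $1+o_p(1)$. We conclude that
$$\mathcal D(\hat V_{\rm two})^2=\operatorname{tr}J_S^{-1}+o_p(a_n^{-1})=\operatorname{tr}J^{-1}+o_p(a_n^{-1}).$$
The last step uses $J_S^{-1}-J^{-1}=J_S^{-1}(J-J_S)J^{-1}$ and Lemma A.5. Since $a_n\operatorname{tr}J^{-1}$ is bounded away from zero in probability, the result follows. ∎

### Proof of Theorem 3.4

The sample spatial Kendall's tau matrix is $\hat K=YWY^\top$, where
$$W=\sum_{s<t}\omega_{st}(e_s-e_t)(e_s-e_t)^\top,\qquad \omega_{st}=\frac2{n(n-1)\|y_s-y_t\|^2}.$$
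It has norm at most one and commutes with $V_\tau V_\tau^\top$. Hence $\|Q\hat KU\|_F\le2\sqrt2\,\mathcal D(V_\tau)$.

Put $G=WY^\top U$, with rows $G_t$. Since $n=o(p)$, we have $\varepsilon_{\{1,\dots,n\}}=o_p(1)$. By (A.1) and Lemma A.3(b), with probability tending to one,
$$\|Q\hat KU\|_F^2=\|QEG\|_F^2\ge c\,\zeta_*^2\,p\|G\|_F^2.$$
It remains to show that $p\|G\|_F^2\ge c/n$.

The law of $f_0$ is nondegenerate. We can thus choose $M$ and two bounded balls at positive distance such that each contains $f_0$ with positive probability jointly with $\sigma_0\le M$. By the ergodic theorem, these two events define two groups of at least $cn$ dates, with probability tending to one.

Uniformly over these dates, $\|y_t\|^2\le Cp$ and $x_t:=p^{-1/2}U^\top y_t=\Lambda f_t+o_p(1)$. Let $\varphi$ be the Euclidean projection onto a fixed ball large enough to contain these $x_t$. Then
$$\sqrt p\sum_t\langle G_t,\varphi(x_t)\rangle=\sum_{s<t}p\,\omega_{st}\langle x_s-x_t,\varphi(x_s)-\varphi(x_t)\rangle.$$
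Every term on the right is nonnegative, because $\varphi$ is monotone. Each pair with one date in each group contributes at least $c/n^2$, so the right side is at least $c$. The left side is at most $C\sqrt{np}\,\|G\|_F$. This proves the theorem. ∎
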